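# The Price of Cancellation: Competitive Ratio λ(2 ln θ + O(1)) for Small Transfers Among Equally Rated Community Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a manager of shared energy storage whose users can undo one another's use of the system. Requests arrive online and may come in either direction, so a bounded system can serve an unbounded volume. We assume that requests are small, that unit values lie in $[L,U]$, and that the feasible states form a symmetric convex set centered at the initial state. The manager and the offline optimum must both stay in this set after every request. For transfers between equally rated sites, we prove that the optimal competitive ratio is $\lambda(2\ln\theta+O(1))$. Here $\theta=U/L$, the $O(1)$ term is an absolute constant, and $\lambda$ is the factor by which the system must be enlarged to give every pair of sites its own full-sized channel. A deterministic posted-price mechanism attains the bound, and the lower bound holds for randomized algorithms. The formula covers battery fleets and a single battery that both stores and lends energy. We also obtain order-optimal ratios for radial and bounded-degree transport networks with equal line limits. For general reversible profiles, a bounded ratio exists exactly when the catalogue of profile shapes is finite, and it is then logarithmic in $\theta$.

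## I. Introduction

A community energy storage (CES) system can serve more demand than its ratings suggest, because one user's charging cancels another user's discharging. Tucker and Alizadeh [1] proposed to exploit this effect online with signed prices, which reward a request for undoing earlier ones. For one battery they stated a competitive ratio logarithmic in $U/L$, and they suggested extending the approach to many storage systems.

Cancellation removes the property on which the usual primal-dual analysis rests. That analysis, followed in [1], applies weak duality at the final prices. The step is justified when the price of an option never falls after it is quoted, and signed prices are designed to fall. The difficulty is greatest when requests can be fully reversed, as with energy traded among several batteries. Capacity is then reused indefinitely, and it is unclear whether any guarantee independent of the traded volume exists.

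We show that one does exist, and we determine it for transfers among equally rated sites. The logarithm survives. It is multiplied by a geometric quantity that has no counterpart in online packing.

### A. Main Contributions

All results concern small requests, a symmetric convex feasible set, and a benchmark that is feasible after every request. They use no resource augmentation, free disposal or stochastic assumption.

- *A lower bound for every system:* Each reversible profile defines a chord of the feasible set. Let $\lambda$ be the dilation of the feasible set needed to contain the sum of these chords. No algorithm has ratio below $\lambda\big(1+2\ln\frac{1+\theta}{2}\big)$ (Theorem 1).
- *A matching mechanism:* For transfers among equally rated sites, posted prices attain $\lambda(2\ln\theta+13)$ as the request size tends to zero (Theorem 2). The bounds agree within a universal factor for all $\theta$, and in the leading constant as $\theta\to\infty$.
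- *A dichotomy for general profiles:* Every fixed finite catalogue of reversible profiles has optimal ratio $\Theta(1+\ln\theta)$. Every catalogue with infinitely many shapes has infinite ratio (Theorem 3).
- *Coupled prices:* Applying the power prices of [1] separately at each site gives ratio at least $\theta/2$ with only four batteries. Our prices depend jointly on all sites.

Section I-B reviews earlier work and Section II gives the model. Section III presents the mechanism and the theorems, and Section IV applies them. The Appendix contains the proofs.

### B. Related Works

For small nonnegative demands, exponential prices give logarithmic ratios [2], [3]. With signed demands, Kanoria and Qian [4] control closed networks through nonlinear congestion prices under stochastic arrivals. In the adversarial setting, balancing rules for packet routing are compared with an optimum that has smaller buffers [5]. For a single payment channel, unrestricted request sizes rule out competitive algorithms against adaptive adversaries [6].

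Two papers are closest to this one. Bienkowski et al. [7] prove a tight logarithmic ratio for one channel with bounded positive and negative items of unit profit. That is a one-dimensional problem, and their alternating phases are a one-dimensional precursor of our lower bound. Azar et al. [8] trade bundles of many goods with a logarithmic ratio. They allow free disposal and compare with an optimum that pays its suppliers $1+\epsilon$ times more. Like them, we bound the optimum using time-varying prices and pay for the movement of those prices. Our optimum has no handicap, so this movement must be controlled by the design of the price map.

We also use the cost-function payments of automated market makers [9]. Lemma 2 is a maximum principle in the spirit of the modulus-of-continuity method [10]. Invariants indexed by subsets, as in Lemma 3, are familiar from adversarial load balancing [11].

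## II. System Model

### A. Constraints and Requests

The state is a vector $y$ in a subspace $V\subseteq\mathbb R^m$, and it starts at $0$. The feasible states form a compact convex set $K=-K$ with nonempty interior in $V$. For example, $y_i$ may be the charge of battery $i$ measured from half full. The support function $h(p)=\max_{z\in K}\langle p,z\rangle$ is a norm on $V$.

A *catalogue* $A=\{a_1,\dots,a_J\}$ consists of nonzero, pairwise nonparallel profiles that span $V$. Request $n=1,\dots,N$ is a finite menu of options. An option $(w,a,v)$ has size $w>0$, direction $a\in\pm A$ and value $v\in[Lw,Uw]$. Accepting it changes the state by $wa$. The manager must immediately accept one option or deny the request. The number $N$ is unknown, and the objective is the total accepted value. We normalize $L=1$ and $U=\theta\ge1$.

The main case is that of *transfers*:
$$V=\Big\{y:\sum_i y_i=0\Big\},\qquad A=\{e_i-e_j:i<j\}.$$
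A transfer charges one site and discharges another. Sites may be batteries, buses or time slots.

### B. The Cancellation Number

For $a\in\pm A$, let $r_a=\max\{r:ra\in K\}$. Define
$$Z=\sum_{a\in A}[-r_aa,\;r_aa],\qquad 
\lambda=\min\{\ell:Z\subseteq \ell K\}=\max_{\zeta\in V\setminus\{0\}}\frac{\sum_{a\in A}r_a|\langle\zeta,a\rangle|}{h(\zeta)}. \tag{1}$$
The Minkowski sum $Z$ is the space needed to run a separate full-sized channel for every profile. We call $\lambda\geq1$ the *cancellation number*.

For transfers, write $y(S)=\sum_{i\in S}y_i$ and let
$$Z_1=\sum_{i<j}[-1,1]\,(e_i-e_j)=\{y\in V: y(S)\le |S|(m-|S|)\ \text{ for all } S\}. \tag{2}$$
The equality is the standard description of the permutohedron [12]. Let $P$ be the largest coordinate of any point of $K$, and let $\bar\lambda=\min\{\ell:PZ_1\subseteq\ell K\}$. Then $\lambda\le\bar\lambda\le \lambda P/\min_a r_a$.

The sites are *equally rated* if $P(e_i-e_j)\in K$ for all $i\neq j$. In words, the idle system can carry any single transfer at the full rating $P$. It may have arbitrary further symmetric convex constraints. In this case $\bar\lambda=\lambda$.

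### C. Offline and Online Problem

The offline optimum $\mathrm{OPT}$ knows all requests and may accept fractions:
$$\max\sum_{n,s}v_{ns}x_{ns}\quad\text{s.t.}\quad x\ge0,\quad \sum_s x_{ns}\le1,\quad z_n:=\sum_{k\le n}\sum_s x_{ks}w_{ks}a_{ks}\in K\quad\text{for all }n. \tag{3}$$

Unlike the benchmark in [1], problem (3) requires feasibility after every request. For physical transfers this is simply the storage constraint. It is also necessary for a bounded ratio. On a long run of direction $a$ followed by an equal run of $-a$, an online manager earns a bounded amount, whereas accepting everything is feasible at the end.

An online algorithm must keep its state in $K$. It is *$\alpha$-competitive* if $\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]+b$ on every sequence, with $b$ independent of the sequence. Let $\alpha^*$ be the infimum of such $\alpha$ over randomized algorithms, in the limit where the maximum option size tends to zero.

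## III. Online Scheduling Mechanism

### A. Coupled Prices

Define
$$d(x)=\min\{\theta,\max\{1,|x|\}\},\qquad 
g(x)=\begin{cases}1/d(x),&|x|\le\theta,\\ \theta^{-1}2^{\,1-|x|/\theta},&|x|>\theta.\end{cases}$$
The function $g$ is continuous, even, positive and nonincreasing in $|x|$. Put $\psi(x)=\int_0^x g$ and $\Psi(x)=\int_0^x\psi$. Then
$$|\psi|<\Lambda:=\psi(\infty)=1+\ln\theta+1/\ln2.$$

On $V$, consider the strongly convex $C^2$ function
$$F(p)=\frac{\|p\|^2}{\theta}+\sum_{a\in A}\Psi(\langle p,a\rangle),\qquad H(p)=\nabla^2F(p).$$
Given a scale $\gamma>0$, the price vector $p(y)$ and the cost function $Q$ are defined by
$$\nabla F(p(y))=\gamma y,\qquad Q(y)=F^*(\gamma y)/\gamma, \tag{4}$$
where $F^*$ is the Fenchel conjugate. Thus $\nabla Q=p$, $p(0)=0$, and $Q\ge Q(0)=0$.

For transfers, (4) describes a virtual nonlinear resistor network that joins every pair of sites. Prices are its potentials, and $\psi(p_i-p_j)$ is the current between $i$ and $j$. Sites with similar prices are tightly coupled, even when both prices are high.

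**Algorithm 1: CoupledStoragePricing**

1. Input $A$, $\theta$ and $\gamma$. Set $y=0$.
2. When a request arrives, post the price $Q(y+wa)-Q(y)$ for each option.
3. The user takes an option that maximizes value minus price, if this maximum is positive. Otherwise the request is denied.
4. If $(w,a,v)$ is taken, set $y\leftarrow y+wa$. Return to step 2.

The prices do not use reported values. Some are negative, but total revenue equals $Q(y)\ge0$. There is no capacity check, because the prices alone keep the state feasible.

### B. Performance Guarantees

Write $c(\theta)=1+2\ln\frac{1+\theta}{2}$.

**Theorem 1.** *For every $K$, $A$ and $\theta$ as in Section II, an $\alpha$-competitive algorithm has $\alpha\ge\lambda\,c(\theta)$. This holds for randomized algorithms that may accept fractions, even when all requests are arbitrarily small and have a single option.*

**Theorem 2.** *Consider transfers, and set $\beta=\bar\lambda(6+\ln\theta)$ and $\gamma=\beta/P$. Suppose that every option satisfies $w\le\delta r_a/\beta$, where $0<\delta\le1/4$. Then Algorithm 1 keeps the state in $K$, and*
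$$(1-2\delta)\,\mathrm{OPT}\le(1+2\beta)\,\mathrm{ALG}+b, \tag{5}$$
*with $b$ independent of the sequence. If the sites are equally rated, then*
$$\max\{1,\;2\ln\theta-0.4\}\;\le\;\alpha^*/\lambda\;\le\;2\ln\theta+13. \tag{6}$$

**Theorem 3.** *For every $K$ and finite catalogue $A$ as in Section II, there is a constant $C_0=C_0(A,K)$ with the following property. Put $\beta=C_0(1+\ln\theta)$. For a suitable $\gamma$, Algorithm 1 is feasible and satisfies (5) whenever all options have $w\le\delta r_a/\beta$ with $0<\delta\le1/4$. Hence $\alpha^*=\Theta(1+\ln\theta)$ for fixed $A$ and $K$. If the catalogue instead contains infinitely many pairwise nonparallel profiles, then $\alpha^*=\infty$, even for $\theta=1$.*

In (5), the constant $b$ can be dropped if $2\beta$ is replaced by $4\beta$.

*Proof outline.* The full proofs are in the Appendix. Lemma 1 reduces the welfare guarantee to a bound on how far prices move per accepted unit. For transfers, Lemma 2 gives this bound with no loss in the number of sites, and Lemma 3 confines the state to a permutohedron inside $K$. Lemmas 4 and 5 play the same roles for general catalogues. For Theorem 1, a martingale price makes the profiles profitable to trade one at a time. The optimum reuses the same capacity for all of them, while the online manager's expected welfare is bounded in terms of the terminal price.

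## IV. Examples

### A. Intuitive Example

Take four batteries, with $K=V\cap[-P,P]^4$ and divisible transfers. Suppose that site $i$ has marginal price $\phi(y_i)$, where $\phi$ is continuous, odd, strictly increasing, convex on $[0,P]$, and $\phi(P)\ge\theta/2$. With symmetric parameters, the net power price of [1] has this form.

Choose $\bar y$ with $\phi(\bar y)=\theta/2$. Transfers of unit value $\theta$ in the directions $e_1-e_3$ and $e_2-e_4$ bring the state to $(\bar y,\bar y,-\bar y,-\bar y)$. Now alternate batches of size $2P$ and unit value $1$ in the directions $\pm(e_1-e_2)$. For $x>0$, convexity gives
$$\phi(\bar y+x)-\phi(\bar y-x)\ge x\theta/(2P).$$
So $y_1$ stays within $2P/\theta$ of $\bar y$, and the manager earns at most $4P/\theta$ per batch. The optimum declines the initial transfers and earns $2P$ on every batch after the first. The ratio is at least $\theta/2$. By Theorem 2, the optimal ratio here is $6\ln\theta+O(1)$.

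### B. Storage Systems and Networks

*1) A fleet of equal batteries.* For $K=V\cap[-P,P]^m$, equation (2) gives $\lambda=m-1$. Hence
$$\alpha^*=(m-1)(2\ln\theta+O(1)).$$

*2) One battery that stores and lends.* Let the sites be $T$ unit time slots, booked in advance. The profile $e_s-e_t$ stores energy if $s<t$ and borrows it if $t<s$. The battery starts half full and has power limit $\hat P$ and capacity $\hat E\ge2\hat P$. The constraints are $|y_t|\le\hat P$ and $|y_1+\dots+y_t|\le\hat E/2$. The slots are equally rated, so (6) holds with
$$\lambda=\max\big\{T-1,\;2\hat P\lfloor T^2/4\rfloor/\hat E\big\}.$$
Once borrowing is allowed, no guarantee can depend on $U/L$ alone.

*3) Transport networks.* Take a connected graph whose lines have unit limits on net flow. Transfers may be split over paths, as in a payment channel network. Then $K=\{y\in V:y(S)\le|\partial S|\text{ for all }S\}$, where $\partial S$ is the set of lines leaving $S$.

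Earlier transfers never need rerouting. The difference between feasible flows for consecutive states splits into paths and cycles that agree with it in sign, and omitting the cycles preserves feasibility.

Let
$$\Phi=\max_{0<|S|<m}\frac{|S|(m-|S|)}{|\partial S|}$$
be the reciprocal of the sparsest cut value, and let $\Delta$ be the maximum degree. Since $r_a\ge1$ and $P\le\Delta$,
$$\Phi\,c(\theta)\le\alpha^*\le1+2\Delta\Phi(6+\ln\theta). \tag{7}$$
For a $\Delta$-regular, $\Delta$-edge-connected graph, (6) holds with $\lambda=\Delta\Phi$. A ring has $\lambda=\lfloor m^2/4\rfloor$.

*4) Radial networks.* For a tree, $\Delta$ can be replaced by $4$ in (7). Split each site $i$ into $\deg(i)$ copies of rating $1$, and keep the line constraints on the aggregated state. Replace each option by the menu of transfers between the corresponding copies. The fractional optimum does not decrease, because it can spread each transfer evenly over the copies. The copies are equally rated. A side of a line with $k$ sites has $2k-1$ copies, so the new cancellation number is at most $4\Phi$.

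*5) Unrestricted profiles.* Let $V=\mathbb R^m$ and $K=[-P,P]^m$, and allow all nonzero profiles in $\{-1,0,1\}^m$. Then $\lambda=3^{m-1}$. The ratio is exponential in $m$, whereas it is linear for transfers.

## V. Conclusion

For small reversible transfers among equally rated sites, the optimal competitive ratio is $\lambda(2\ln\theta+O(1))$, and coupled posted prices attain it. For general finite catalogues, the dependence on $\theta$ remains logarithmic, but our two bounds need not match in their dependence on $A$ and $K$. Sharp bounds for very unequal ratings and for asymmetric constraints are not established here. The lower bound uses both directions of each profile, so it does not determine the ratio of the storage-only model in [1].

## References

[1] N. Tucker and M. Alizadeh, "An online scheduling algorithm for a community energy storage system," arXiv:2110.02396, 2021.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," FOCS, 1993.

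[3] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, 2009.

[4] Y. Kanoria and P. Qian, "Blind dynamic resource allocation in closed networks via mirror backpressure," *Management Science*, 2024.

[5] B. Awerbuch, A. Brinkmann, and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," ICALP, 2003.

[6] G. Avarikioti, K. Besic, Y. Wang, and R. Wattenhofer, "Online payment network design," arXiv:1908.00432, 2019.

[7] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid, "Competitive transaction admission in PCNs: Online knapsack with positive and negative items," arXiv:2604.08205, 2026.

[8] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, "Competitive bundle trading," ICALP, 2026.

[9] J. Abernethy, Y. Chen, and J. W. Vaughan, "Efficient market making via convex optimization, and a connection to online learning," *ACM Trans. Econ. Comput.*, 2013.

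[10] A. Kiselev, F. Nazarov, and A. Volberg, "Global well-posedness for the critical 2D dissipative quasi-geostrophic equation," *Invent. Math.*, 2007.

[11] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, 2008.

[12] R. Rado, "An inequality," *J. London Math. Soc.*, 1952.

[13] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, 1990.

[14] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, 1984.

## Appendix

Let $y_n$ be the state of Algorithm 1 after request $n$, let $p_n=p(y_n)$, and let $u_n\ge0$ be the utility of user $n$. The *marginal price* of an option $(w,a,v)$ at state $y$ is
$$\pi(\omega)=\langle p(y+\omega a),a\rangle,\qquad 0\le\omega\le w.$$
Its posted price is $\int_0^w\pi$.

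### A. Proof of Theorem 1

*The input.* Let $\zeta$ attain the maximum in (1). Discard the profiles orthogonal to $\zeta$, and orient the others so that $\kappa_j=\langle\zeta,a_j\rangle>0$. Write $r_j=r_{a_j}$. Fix $G>\theta$ and a finite grid in $[1,\theta]$ that contains both endpoints.

Choose $p^0\in V$ so that the intervals
$$I_j=\{x\in\mathbb R:|\langle p^0+x\zeta,a_j\rangle|\le G\}$$
are pairwise disjoint and lie in $(0,\infty)$. This is possible because the vectors $a_j/\kappa_j$ are distinct. A generic $p^0$ gives distinct centers, scaling $p^0$ separates them, and subtracting a multiple of $\zeta$ moves them to the right. Take $X$ so large that every $I_j$ lies in $(0,X)$.

Let $W_t$ be a standard Brownian motion, stopped at its exit time $\tau$ from $(-X,X)$. Put
$$p^t=p^0+W_t\zeta,\qquad \pi_j(t)=\langle p^t,a_j\rangle.$$
Note that $\pi_j(0)<-G$ and $|\pi_j(\tau)|>G$.

For each $j$, define phases as follows. Phase $1$ starts when $\pi_j$ first hits $1$. Phase $k$ has sign $s_k=(-1)^{k-1}$. It ends at $\tau$, or when $s_k\pi_j$ hits $-1$, which starts phase $k+1$.

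Whenever $s_k\pi_j$ reaches a grid value $\nu$ for the first time in phase $k$, release a batch with direction $s_ka_j$, unit value $\nu$ and total size $2r_j$. The batch consists of an even number of equal requests, as small as desired. This input distribution does not depend on the algorithm.

*Number of phases.* Let $N_j$ count the phases of profile $j$. Let $s(t)$ be the sign of the current phase, with $s(t)=-1$ before phase $1$. Adding the increments over the phases gives
$$\int_0^\tau s\,d\pi_j=|\pi_j(\tau)|-|\pi_j(0)|-2N_j.$$
The left side has mean zero, and $\mathbb E|\pi_j(\tau)|=\kappa_jX$. Therefore
$$\mathbb E N_j=\tfrac12\big(\kappa_jX-|\pi_j(0)|\big). \tag{8}$$
In particular, the expected number of batches is finite.

*Online welfare.* Suppose that the batch released at time $t$ changes the algorithm's state by $D$. The algorithm then earns $\langle p^t,D\rangle$. The vector $D$ is determined by the history up to $t$ and by the algorithm's own randomness, and $p^t$ is a bounded martingale. Optional stopping lets us replace $p^t$ by $p^\tau$ in expectation. The changes sum to the final state, which lies in $K$. Hence
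$$\mathbb E[\mathrm{ALG}]\le\mathbb E\,h(p^\tau)\le h(p^0)+Xh(\zeta). \tag{9}$$

*Offline welfare.* Given that a phase starts, $s_k\pi_j$ reaches a level $\ell\in[1,G]$ in that phase with probability $2/(1+\ell)$. Let $M_k$ be the largest grid value reached. Its conditional mean is a number $\tilde c$ that depends only on the grid. As the grid is refined, $\tilde c$ tends to
$$1+\int_1^\theta\frac{2\,d\ell}{1+\ell}=c(\theta).$$
Call a phase *long* if it reaches $G$. This has conditional probability $2/(1+G)$. The last phase of each profile is long.

For each two consecutive phases $k,k+1$ of profile $j$, neither of them long, accept half of the last batch of each. The state moves from $0$ to $s_kr_ja_j$ and back, and the gain is $r_j(M_k+M_{k+1})$. Throughout these two phases $W_t\in I_j$, so no other profile is offered. The state therefore always lies on a single chord $[-r_ja_j,r_ja_j]\subseteq K$.

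Compare the total gain from profile $j$ with $2r_j\sum_kM_k$. The first and last phases lose at most $2r_j\theta$ together. Each long phase removes at most two pairs, worth at most $4r_j\theta$ in total. Since the last phase is long, the loss is at most $6r_j\theta$ times the number of long phases. By (8),
$$\mathbb E[\mathrm{OPT}]\ge\Big(\tilde c-\frac{6\theta}{1+G}\Big)\sum_jr_j\big(\kappa_jX-|\pi_j(0)|\big). \tag{10}$$

Insert (9) and (10) in the definition of competitiveness, divide by $X$, and let $X\to\infty$. This gives $\alpha\ge\lambda\big(\tilde c-6\theta/(1+G)\big)$. Finally, let $G\to\infty$ and refine the grid. ∎

### B. Welfare from Price Sensitivity

**Lemma 1.** *Suppose that*
$$h\big(H(p)^{-1}a\big)\le\chi\,d(\langle p,a\rangle)\qquad\text{for all }p\in V,\ a\in\pm A. \tag{11}$$
*Put $\beta=\gamma\chi$, and let all options satisfy $w\le\delta r_a/\beta$ with $\delta\le1/4$. Then:*

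*(i) The marginal price along every accepted option is at most $3\theta/2$.*

*(ii) $(1-2\delta)\mathrm{OPT}\le(1+2\beta)\mathrm{ALG}+h(p_N)$, and $(1-2\delta)\mathrm{OPT}\le(1+4\beta)\mathrm{ALG}$.*

*Proof.* Fix an option and write $\nu=v/w\in[1,\theta]$. Along the option, $dp/d\omega=\gamma H^{-1}a$. Since $r_aa\in K$, condition (11) gives
$$h(dp/d\omega)\le\beta\,d(\pi),\qquad 0<\pi'\le\frac{\beta}{r_a}\,d(\pi)\le\frac{\delta}{w}\,d(\pi). \tag{12}$$
We also use the elementary bound
$$d(x)\le\max\{1,|x|\}\le2\max\{1,x\}-x. \tag{13}$$

Suppose that the option is accepted. Then $\int_0^w\pi\le\nu w$, and $\pi$ is increasing, so $\pi(0)\le\nu$. Whenever $\pi\ge\nu$, we have $\pi'\le\delta\pi/w$. Thus $\pi\le e^\delta\nu$ throughout, which proves (i).

By (12) and (13), this acceptance moves the price vector by at most $\beta\big(2e^\delta v-\int_0^w\pi\big)$ in the norm $h$. The payments sum to $Q(y_N)\ge0$. Hence
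$$\mathcal V:=\sum_nh(p_n-p_{n-1})\le2\beta e^\delta\,\mathrm{ALG}. \tag{14}$$

Now consider any option of request $n$, and put $\pi_0=\langle p_{n-1},a\rangle$. Since $d$ is $1$-Lipschitz, (12) gives $d(\pi)\le e^\delta d(\pi_0)$. The posted price is therefore at most
$$w\pi_0+\tfrac12\delta e^\delta w\,d(\pi_0)\le w\pi_0+\delta w\,d(\pi_0).$$
If $\pi_0<\nu$, then (13) gives $d(\pi_0)\le2\nu-\pi_0$. The user could have chosen this option, so
$$u_n\ge(1-2\delta)v-(1-\delta)\langle p_{n-1},wa\rangle. \tag{15}$$
If $\pi_0\ge\nu$, the right side of (15) is negative, so (15) holds in that case too.

Weight (15) by an optimal solution of (3) and sum. We have $\sum_nu_n=\mathrm{ALG}-Q(y_N)\le\mathrm{ALG}$. Summation by parts gives
$$\sum_n\langle p_{n-1},z_n-z_{n-1}\rangle=\langle p_N,z_N\rangle-\sum_n\langle p_n-p_{n-1},z_n\rangle\le h(p_N)+\mathcal V.$$
Therefore
$$(1-2\delta)\mathrm{OPT}\le\mathrm{ALG}+(1-\delta)\big(h(p_N)+\mathcal V\big).$$
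The first claim of (ii) follows from (14) and $(1-\delta)e^\delta\le1$. The second follows because $h(p_N)\le\mathcal V$. ∎

Once feasibility is established, (5) holds with $b=\max_{y\in K}h(p(y))$.

### C. Proof of Theorem 2

Write $g_{ij}=g(p_i-p_j)$ and $d_{ij}=d(p_i-p_j)$. For transfers,
$$(\nabla F(p))_i=\frac2\theta p_i+\sum_j\psi(p_i-p_j),\qquad (Hf)_i=\frac2\theta f_i+\sum_jg_{ij}(f_i-f_j). \tag{16}$$

**Lemma 2.** *Let $\sigma\in V$ satisfy $|\sigma_i|\le1$ for all $i$, and let $f=H(p)^{-1}\sigma$. Then $|f_s-f_t|\le d_{st}$ for all $s\ne t$.*

*Proof.* We first show that
$$\frac{g(x)}{g(x+z)}\le1+\frac{d(z)}{d(x)}\qquad(x\ge0,\ 0\le z\le\theta). \tag{17}$$
If $x+z\le\theta$, this is the subadditivity of $d$. Otherwise put $\bar x=\max\{x,\theta\}$. Using $2^\ell\le1+\ell$ on $[0,1]$,
$$\frac{g(x)}{g(x+z)}=\frac{\theta}{d(x)}\,2^{(x+z-\bar x)/\theta}\le\frac{\min\{x,\theta\}+z}{d(x)}\le\frac{d(x)+d(z)}{d(x)}.$$

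Evaluating (16) at the largest and smallest coordinates of $f$ gives $|f_i|\le\theta/2$. Let $(s,t)$ maximize $(f_s-f_t)/d_{st}$, with maximum $M$, and suppose that $M>1$. Then $d_{st}<\theta$. Hence $|p_s-p_t|<\theta$ and $g_{st}=1/d_{st}$.

Subtracting two rows of $Hf=\sigma$ gives
$$\sigma_s-\sigma_t=\frac2\theta(f_s-f_t)+2M+\sum_{j\ne s,t}\big[g_{sj}(f_s-f_j)+g_{tj}(f_j-f_t)\big]. \tag{18}$$

We claim that each bracket is nonnegative. This is clear if $f_t\le f_j\le f_s$. If $f_j<f_t$, put $\eta=f_t-f_j$, so that $\eta\le Md_{tj}$. The triangle inequality, monotonicity of $g$ and (17) give $g_{sj}\ge g_{tj}d_{tj}/(d_{tj}+d_{st})$. Thus
$$g_{sj}(f_s-f_j)\ge g_{tj}\,\frac{d_{tj}(Md_{st}+\eta)}{d_{tj}+d_{st}}\ge g_{tj}\,\eta.$$
The case $f_j>f_s$ is symmetric.

Equation (18) now gives $2\ge\sigma_s-\sigma_t\ge2M$, a contradiction. ∎

**Lemma 3.** *Let $C=6+\ln\theta$, and suppose that $\xi=\nabla F(p)$ lies in $CZ_1$. If $\xi(S)=Ck(m-k)$ for a set $S$ of size $0<k<m$, then $p_s-p_t>3\theta/2$ for all $s\in S$ and $t\notin S$.*

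*Proof.* Let $B$ be a set of size $l$. Apply the constraints (2) to $S\setminus B$ or to $S\cup B$. This gives
$$\xi(B)\ge Cl(m-2k+l)\quad(B\subseteq S),\qquad \xi(B)\le Cl(m-2k-l)\quad(B\cap S=\emptyset). \tag{19}$$
Taking $l=1$ shows that $\xi_s>\xi_t$ for $s\in S$ and $t\notin S$. By (16), $\xi$ and $p$ order the sites in the same way, so $p_s>p_t$.

List the prices in $S$ as $x_1\le\dots\le x_k$, and those outside $S$ as $x'_1\ge\dots\ge x'_{m-k}$. Suppose for contradiction that $x_1-x'_1\le3\theta/2$.

Define probability vectors $q_i\propto2^{-x_i/\theta}$ and $q'_j\propto2^{x'_j/\theta}$. Both are nonincreasing in the index. Put
$$\mu=\sum_i iq_i,\qquad \mu'=\sum_j jq'_j,\qquad R=\mu+\mu'\ge2.$$
Let $\varphi\in V$ equal $q$ on $S$ and $-q'$ outside $S$.

Apply (19) to the initial segments of both lists and sum by parts. Since $l(m-2k\pm l)=\sum_{i\le l}\big(m-2k\pm(2i-1)\big)$, we obtain
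$$\langle\xi,\varphi\rangle\ge C(2R-2). \tag{20}$$

On the other hand, (16) gives
$$\langle\xi,\varphi\rangle=\frac2\theta\langle p,\varphi\rangle+\sum_{\{i,j\}}\psi(p_i-p_j)(\varphi_i-\varphi_j). \tag{21}$$
We bound the terms of (21) in three groups.

*The quadratic term.* We have $(x_i-x_1)/\theta=\log_2(q_1/q_i)\le\log_2(1/q_i)$. Gibbs' inequality with the weights $2^{-i}$ gives $\sum_iq_i\log_2(1/q_i)\le\mu$. The same argument applies outside $S$. Hence
$$\frac2\theta\langle p,\varphi\rangle\le3+2R.$$

*Pairs across the cut.* These contribute at most $\Lambda\sum_{i,j}(q_i+q'_j)=\Lambda m$.

*Pairs on one side.* For every $x\ge0$,
$$(\Lambda-\psi(x))(2^{x/\theta}-1)\le3. \tag{22}$$
Indeed, for $x\ge\theta$ the first factor equals $2^{1-x/\theta}/\ln2$, so the product is at most $2/\ln2$. For $0<x\le\theta$, the two factors are at most $1/\ln2+\theta/x$ and $x/\theta$, so the product is at most $1/\ln2+1$.

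For positions $i<l$ in the list of $S$, we have $q_i-q_l=q_l\big(2^{(x_l-x_i)/\theta}-1\big)$. By (22), this pair contributes
$$-\psi(x_l-x_i)(q_i-q_l)\le-\Lambda(q_i-q_l)+3q_l.$$
Also $\sum_{i<l}(q_i-q_l)=k+1-2\mu$ and $\sum_{i<l}q_l=\mu-1$. The pairs within $S$ therefore contribute at most
$$\Lambda(2\mu-1-k)+3(\mu-1).$$
The pairs outside $S$ satisfy the same bound with $\mu'$ and $m-k$ in place of $\mu$ and $k$.

Adding the three groups, and using $R\ge2$,
$$\langle\xi,\varphi\rangle\le\Lambda(2R-2)+5R-3\le(\Lambda+3.5)(2R-2).$$
This contradicts (20), because $C-\Lambda=5-1/\ln2>3.5$. ∎

*Completion of the proof.* Since $H$ is symmetric and $K\subseteq[-P,P]^m$, Lemma 2 gives
$$h\big(H^{-1}(e_s-e_t)\big)=\max_{z\in K}\langle H^{-1}z,e_s-e_t\rangle\le Pd_{st}.$$
Thus Lemma 1 applies with $\chi=P$.

Join the successive values of $\xi=\gamma y$ by line segments. The resulting path starts in the interior of $CZ_1$. Suppose that it reaches the boundary, and consider the first time it does so, while moving in direction $e_s-e_t$. The constraint of some set $S$ becomes tight. Since $\xi(S)$ has just increased, $s\in S$ and $t\notin S$. Lemma 3 then says that the marginal price exceeds $3\theta/2$, contrary to Lemma 1(i).

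Hence $y$ always lies in $(C/\gamma)Z_1=(P/\bar\lambda)Z_1\subseteq K$. Lemma 1(ii) gives (5).

For equal ratings, let $\delta\to0$ and use $\bar\lambda=\lambda\ge1$ to obtain the upper bound in (6). The lower bound follows from Theorem 1 and $c(\theta)\ge\max\{1,\,2\ln\theta+1-2\ln2\}$. ∎

### D. Proof of Theorem 3

**Lemma 4.** *For a finite catalogue, (11) holds with a constant $\chi$ that depends only on $A$ and $K$.*

*Proof.* Norms on $V$ are equivalent and $d$ is even, so it suffices to bound $\|H^{-1}a\|$ for $a\in A$. We have
$$H=\frac2\theta I+\sum_{a'\in A}g(\langle p,a'\rangle)\,a'a'^{\top}.$$
If $|\langle p,a\rangle|\ge\theta$, then $\|H^{-1}a\|\le\theta\|a\|/2$, which is a bound of the required form.

Otherwise $H^{-1}a/d(\langle p,a\rangle)$ is the minimizer over $f\in V$ of
$$\frac2\theta\|f\|^2+\sum_{a'\in A}g(\langle p,a'\rangle)\big(\langle f,a'\rangle-\mathbf 1[a'=a]\big)^2.$$
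This is a weighted least-squares problem whose rows are the profiles and an orthonormal basis of $V$. For a system of full column rank with positive weights, the weighted least-squares solution is a convex combination of the solutions of its nonsingular square subsystems [13]. Those solutions form a finite set that does not depend on the weights. The minimizer is therefore bounded independently of $p$ and $\theta$. ∎

The next lemma is a form of the boundedness theorem of [14]. We include a short proof.

**Lemma 5.** *There is a constant $M=M(A)$ such that every point obtained from $0$ by successive orthogonal projections onto the hyperplanes $\{\xi:\langle\xi,a\rangle=1\}$, $a\in\pm A$, has norm at most $M$.*

*Proof.* Let $0=\xi_0,\dots,\xi_N$ be such a sequence, with normals $b_1,\dots,b_N$. By truncating it, we may assume that $\xi_N$ has the largest norm. Let $Y_i=\operatorname{span}\{b_{i+1},\dots,b_N\}$, and let $\Pi_i$ be the orthogonal projection onto $Y_i$.

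We show by downward induction on $i$ that $\|\Pi_i\xi_N\|\le M_{\dim Y_i}$, for constants $M_k$ that depend only on $A$. The induction starts at $i=N$ with $M_0=0$.

Only the case $b_i\notin Y_i$ needs an argument. Put $k=\dim Y_i$. Since $\xi_N-\xi_i\in Y_i$ and $\|\xi_i\|\le\|\xi_N\|$, we have $\|\Pi_i\xi_i\|\le\|\Pi_i\xi_N\|\le M_k$. Hence $\|\xi_N-\xi_i\|\le2M_k$. Since $\langle\xi_i,b_i\rangle=1$, it follows that
$$|\langle\xi_N,b_i\rangle|\le1+2M_k\|b_i\|.$$
Together with the bound on $\Pi_i\xi_N$, this bounds $\Pi_{i-1}\xi_N$. There are finitely many possible pairs $(Y_i,b_i)$, so one constant $M_{k+1}$ serves for all of them.

Finally, $\xi_N\in Y_0$, so $\xi_N=\Pi_0\xi_N$. ∎

*Completion of the proof.* By Lemma 4, Lemma 1 applies for any $\gamma$, under the size condition with $\beta=\gamma\chi$. After an option of direction $a$ is accepted, Lemma 1(i) shows that $\xi=\gamma y=\nabla F(p)$ satisfies
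$$\langle\xi,a\rangle\le\rho:=3+\Lambda\max_{a''\in A}\sum_{a'\in A}|\langle a',a''\rangle|.$$
The new value of $\xi$ therefore lies on the segment from the old value to its projection onto $\{\langle\cdot,a\rangle=\rho\}$.

These projections are affine maps. By induction, $\xi$ stays in the convex hull of the points reachable from $0$ by such projections. Lemma 5, scaled by $\rho$, gives $\|\xi\|\le M\rho$.

Let $r_0$ be the radius of a Euclidean ball in $V$, centered at $0$ and contained in $K$. Every $\gamma\ge M\rho/r_0$ keeps $y$ in $K$. Since $\rho=O(1+\ln\theta)$, we may take $\gamma=C_0(1+\ln\theta)/\chi$ for a large enough $C_0(A,K)$. Lemma 1(ii) gives (5), and Theorem 1 gives the matching order in $\theta$.

Finally, suppose that the catalogue contains infinitely many nonparallel profiles, and take a spanning subcatalogue of size $J$. Each $r_aa$ lies on the boundary of $K$, so its $\ell_1$ norm is at least $r_0$. Some coordinate $i$ therefore has $\sum_ar_a|a_i|\ge Jr_0/m$. Since $K$ is bounded, the cancellation number of the subcatalogue tends to infinity with $J$. Theorem 1 then gives $\alpha^*=\infty$. ∎
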